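\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark*}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\epsilon}
\newcommand{\beps}{\bar{\epsilon}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{\bf Non-Smooth Non-Convex Feedback Optimisation\\
for Robotic Coordination: An Exact Lag--Lead Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feedback optimisation drives a plant to an optimal steady state by closing the loop with a gradient flow. For non-convex objectives, the available general guarantees need a Lipschitz gradient, and the admissible gain is inversely proportional to its Lipschitz constant. We show that the two signs of the curvature play separate roles. If the plant tracks its input with lag $a$ and lead $b$, in the sense of a dissipation inequality, and the curvature of the objective lies in $[-l_-,l_+]$, then the loop converges to the critical set for every gain below $1/\max\{al_+,bl_-\}$. This threshold is exact for all values of the four parameters. In particular, plants without lead can handle non-smooth non-convex objectives, such as squared distances to arbitrary closed sets, at a constant gain. The convergence result extends to nonlinear steady-state maps and contains a corrected form of the theorem of Terpin et al. Finally, we locate the critical gain of their swarm of identical unicycles within a factor of two, on every formation graph.
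\end{abstract}

\section{Introduction}
\emph{Feedback optimisation} uses an optimisation algorithm as a controller, so that a plant settles at a steady state selected by an objective function. Coordination tasks for robots naturally lead to objectives with concave kinks: a robot can pass an obstacle on either side, and the gradient jumps where the better choice changes. In this paper, we determine how much negative curvature a feedback optimisation loop tolerates, and identify plants that tolerate any amount of it.

The field is surveyed in \cite{survey}. The best general gain bound known to us for nonlinear plants and non-convex objectives is that of Hauswirth et al.\ \cite[Theorem III.2]{hauswirth}. It reads $\eps<\gamma/(\mu l)$, where $\gamma$ and $\mu$ come from a Lyapunov function of the plant and $l$ is a Lipschitz constant of the measured gradient. Terpin et al.\ \cite[Theorem III.1]{terpin} adapt this argument to plants in which only the measured state is exponentially stable, and apply it to a swarm of unicycles. Later results on aggregative objectives \cite{carnevale} and state constraints \cite{safe} also assume smooth objectives. The gain restriction can be removed under dominance or monotonicity conditions \cite{bianchi1,bianchi2}, or by a model-based estimator when the plant is linear and the objective convex \cite{yousefi}.

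Our tools have two origins. From control theory we take dissipativity \cite{willems} and supply rates of circle and Popov type. For linear plants, such quadratic constraints are established in low-gain integral control \cite{fliegner}, in convex feedback optimisation \cite{colombino}, and for loops with slope-restricted nonlinearities or several equilibria \cite{zames,yakubovich}. From optimisation we take the Moreau envelope and its upper counterpart \cite{lasry}. Envelopes serve as merit functions for non-convex algorithms in \cite{davis,themelis}, and \cite{rotaru} treats upper and lower curvature separately for gradient descent. What we add is that an envelope of the right sign and width turns the circle condition into a global convergence criterion for nonlinear plants and non-convex, possibly non-smooth, objectives.

We make three contributions. First, we generalise the convergence theorem of \cite{terpin}, keeping its controller. For plants that track their input, the new bound is
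\begin{equation}\label{eq:threshold}
\eps<\eps^*=\frac{1}{\max\{al_+,\,bl_-\}},\qquad\text{with } 0\cdot\infty=0 .
\end{equation}
The earlier bound is the symmetric case $a=b=\mu/\gamma$, $l_+=l_-=l$. If $b=0$, the gradient need not even be continuous. Second, we prove that $\eps^*$ cannot be increased for any choice of $a,b,l_+,l_-$. Third, we obtain necessary and sufficient gain bounds, within a factor of two of each other, for the swarm of \cite{terpin}.

Section~\ref{sec:problem} describes the closed loop and the swarm, and Section~\ref{sec:analysis} contains the main results. Section~\ref{sec:examples} works through concrete cases. The proofs of the lemmas are in the appendix.

\subsection{Notation}
The Euclidean norm and its induced matrix norm are written $\norm{\cdot}$, and $\mathbb{J}h$ is the Jacobian of $h$. Where convenient we identify $\R^2$ with $\mathbb{C}$, with imaginary unit $\ii$. The formation graph $G=(\mathcal V,\mathcal E)$ is undirected, has $N$ nodes, and each edge carries an arbitrary orientation. Its Laplacian is $L_G$, with largest eigenvalue $\lambda_N$.

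\subsection{Non-smooth analysis preliminaries}
Let $\Phi\colon\R^n\to\R$ be locally Lipschitz. Its Clarke gradient $\partial\Phi$ is locally bounded, has closed graph and non-empty compact convex values, and contains $\nabla\Phi$ wherever the latter exists, which is almost everywhere \cite{clarke}. A point $r$ is \emph{critical} if $0\in\partial\Phi(r)$.

We say that $\Phi$ has \emph{upper curvature} $l_+\in(0,\infty)$ if $\frac{l_+}{2}\norm{\cdot}^2-\Phi$ is convex. It has \emph{curvature in} $[-l_-,l_+]$, with $l_-\in[0,\infty]$, if in addition $\Phi+\frac{l_-}{2}\norm{\cdot}^2$ is convex; this requirement is void for $l_-=\infty$. Upper curvature $l_+$ gives
\begin{equation}\label{eq:upper}
\Phi(r')\le\Phi(r)+g^T(r'-r)+\tfrac{l_+}{2}\norm{r'-r}^2\qquad\text{for all } g\in\partial\Phi(r).
\end{equation}
Let $r(t)$ be absolutely continuous. Applying \eqref{eq:upper} to forward and backward difference quotients shows that, for almost every $t$,
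\begin{equation}\label{eq:chain}
\tfrac{d}{dt}\Phi(r)=g^T\dot r\qquad\text{for all } g\in\partial\Phi(r).
\end{equation}
Lastly, a convex function $\Phi$ with upper curvature $L$ is differentiable and its gradient is co-coercive \cite[Chapter 18]{bauschke}:
\begin{equation}\label{eq:coco}
\norm{\nabla\Phi(r')-\nabla\Phi(r)}^2\le L\,(r'-r)^T(\nabla\Phi(r')-\nabla\Phi(r)).
\end{equation}

\section{Problem Statement}\label{sec:problem}
Our running example is the swarm of \cite{terpin}. Agent $i$ has position $r_i\in\R^2$, heading $\theta_i$ on the circle, and reference position $u_i$. Let $e_i=u_i-r_i$, $\xi_i=\norm{e_i}$ and $n_i=[\cos\theta_i,\sin\theta_i]^T$, and let $\phi_i$ be the angle from $n_i$ to $e_i$. With the low-level controller of \cite{terpin}, whose gains are $k_i>0$, the dynamics are
\begin{equation}\label{eq:unicycle}
\dot r_i=k_i\xi_i\cos(\phi_i)\,n_i,\qquad \dot\theta_i=k_i(1+\cos\phi_i)\sin\phi_i .
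\end{equation}
At $e_i=0$ the angle $\phi_i$ is undefined. There we set $\dot r_i=0$ and allow any $\dot\theta_i\in[-2k_i,2k_i]$. Symbols without an index denote stacked vectors, $x=(r,\theta)$, and $k=\min_ik_i$.

\begin{lemma}\label{lem:unicycle}
Let either (A) $\delta=1/4$ and $\nu_0\ge0$, or (B) $\delta=1/120$ and $\nu_0=-2k/3$. There are $c_0>0$ and a $C^1$ function $W_0(x,u)$, bounded above and below by positive multiples of $\norm e^2$, whose derivative along \eqref{eq:unicycle} satisfies, for every value of $\dot u$,
\[
\dot W_0\le-\delta k^2\norm e^2+\nu_0\,e^T\dot u+\norm{\dot u}^2+c_0\,\dot r^T\dot u .
\]
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

We describe the coordination task by
\begin{equation}\label{eq:cost}
\Phi(r)=\frac{\gamma_1}{2}\sum_{(i,j)\in\mathcal E}\dist^2(r_i-r_j,D_{ij})
+\frac{\gamma_2}{2}\sum_{i\in\mathcal V}\dist^2(r_i,\mathcal T)
+\frac{\gamma_3}{2}\sum_{i\in\mathcal V}\dist^2(r_i,\Omega),
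\end{equation}
with $\gamma_1,\gamma_2>0$ and $\gamma_3\ge0$. The sets of admissible displacements $D_{ij}$ and the obstacle-free space $\Omega$ are non-empty and closed, and the target set $\mathcal T$ is non-empty and compact. For instance, a circle $D_{ij}$ prescribes a distance, and an annulus penalises both collisions and loss of sensing range. The \emph{quadratic cost} of \cite{terpin} is the case in which $D_{ij}$ and $\mathcal T$ are single points and $\gamma_3=0$.

For a non-empty closed set $S$, the function $\frac12\norm y^2-\frac12\dist^2(y,S)=\sup_{d\in S}(y^Td-\frac12\norm d^2)$ is convex. Thus \eqref{eq:cost} is a quadratic form minus a convex function, and whatever the sets are, it has upper curvature
\begin{equation}\label{eq:lplus}
l_+=\gamma_1\lambda_N+\gamma_2+\gamma_3 .
\end{equation}
Its sublevel sets are compact. For non-convex sets it is in general not differentiable.

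The general closed loop that we study is
\begin{equation}\label{eq:loop}
\dot x\in F(x,u),\qquad \dot u=-\eps\,\mathbb{J}h(u)^Tg,\qquad g\in\partial\Phi(r).
\end{equation}
The state $x=(r,w)$ consists of a measured part $r\in\R^n$ and an unmeasured part $w$, which lies in a Euclidean space or a torus. The map $h\colon\R^n\to\R^n$ gives the steady-state output, and $F$ is upper semicontinuous with non-empty compact convex values. This covers continuous vector fields as well as \eqref{eq:unicycle}, for which $h(u)=u$. Solutions are locally absolutely continuous. They exist from every initial condition and can be continued while they stay bounded \cite{filippov}. We abbreviate
\[
e=h(u)-r,\qquad J=\mathbb{J}h(u),\qquad M=JJ^T .
\]
We say that the closed loop \emph{converges} if every maximal solution is defined on $[0,\infty)$ and bounded, $e(t)\to0$, and $r(t)$ approaches the set of critical points of $\Phi$.

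\begin{remark*}
The plant assumption of \cite{terpin} asks for a function $W(r,u)$ and positive constants with
\begin{equation}\label{eq:old}
\alpha\norm e^2\le W\le\beta\norm e^2,\qquad \nabla_rW^T\dot r\le-\gamma\norm e^2,\qquad \norm{\nabla_uW}\le\mu\norm e .
\end{equation}
Two points need care. The gain bound is stated there as $\eps<\sqrt{\gamma/(\mu l)}$, and Section~\ref{sec:examples} shows that the square root must be removed. Moreover, \eqref{eq:unicycle} does not satisfy \eqref{eq:old}, because $\dot r=0$ and $e\ne0$ when all $\phi_i=\pi/2$. Convergence of the swarm therefore requires a separate proof, which Lemma~\ref{lem:unicycle} makes possible.
\end{remark*}

\section{Closed Loop Analysis}\label{sec:analysis}
After checking in Section~\ref{sec:distributed} that the controller remains distributed, we prove convergence in Section~\ref{sec:asymptotic}. Section~\ref{sec:exact} shows that the threshold is exact, and Section~\ref{sec:swarm} relates the critical gain of the swarm to its graph.

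\subsection{Distributed form of the control law}\label{sec:distributed}
By the sum and chain rules of convex analysis, the controller for \eqref{eq:cost} and $h(u)=u$ is
\[
\dot u_i=-\eps\gamma_1\sum_{j:(i,j)\in\mathcal E}(r_i-r_j-d_{ij})
-\eps\gamma_1\sum_{j:(j,i)\in\mathcal E}(r_i-r_j+d_{ji})
-\eps\gamma_2(r_i-\tau_i)-\eps\gamma_3(r_i-o_i).
\]
Here $d_{ij}$ is a point of $D_{ij}$ nearest to $r_i-r_j$, and $\tau_i$ and $o_i$ are points of $\mathcal T$ and $\Omega$ nearest to $r_i$. In case of a tie, any convex combination of nearest points is allowed, provided both ends of an edge use the same one. Each agent thus needs only its own position and its displacements from its neighbours.

\subsection{Asymptotic behaviour}\label{sec:asymptotic}
Given a \emph{lag} $a>0$ and a \emph{lead} $b\ge0$, define the supply rate
\[
s_u(e,y)=-\norm e^2+(a-b)\,e^TJy+ab\norm y^2 ,
\]
where $y$ stands for the input rate $\dot u$. For $h(u)=u$ we drop the subscript, and $s(e,y)=-(e-ay)^T(e+by)$. A signal $r=u-T\dot u$, which trails $u$ by the time $T$ to first order, has non-negative supply if $-b\le T\le a$. This explains the names.

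\begin{assumption}\label{as:plant}
There are a $C^1$ function $W(x,u)$ and constants $\alpha>0$, $c\ge0$ such that:
\begin{enumerate}[label=\roman*.]
\item $W(x,u)\ge\alpha\norm e^2$;
\item $\nabla_xW^T\dot x+\nabla_uW^Ty\le s_u(e,y)+c\,\dot r^TJ^{-T}y$ for all $x,u,y$ and all $\dot x=(\dot r,\dot w)\in F(x,u)$;
\item $w$ is bounded along every solution along which $r$ and $u$ are bounded.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as:cost}
The objective $\Phi$ is locally Lipschitz with compact sublevel sets, and there is $\beps>0$ such that
\[
s_u\big(r'-r,\ \beps J^T(g'-g)\big)\le0\qquad\text{for all } u,r,r',\ g\in\partial\Phi(r),\ g'\in\partial\Phi(r').
\]
\end{assumption}

\begin{assumption}\label{as:h}
The map $h$ is $C^1$, and $\norm{h(u)}\to\infty$ as $\norm u\to\infty$. For every $u$, the matrix $J$ is invertible with singular values in $[q_0,q]$, where $0\le q_0\le q<\infty$.
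\end{assumption}

For $b=0$, Assumption~\ref{as:cost} is a one-sided condition. The growth of $h$ amounts to compactness of the sublevel sets of $\Phi\circ h$, which the proofs in \cite{hauswirth,terpin} also use. We write $\Phi^*=\min\Phi$ and set
\begin{equation}\label{eq:constants}
\begin{gathered}
\nu=\frac{\beps(a-b)}{2},\qquad P=\beps^2ab,\qquad \bar m=\frac{2q_0^2q^2}{q_0^2+q^2},\qquad \sigma=\nu\bar m,\\
\chi=\frac{q^2-q_0^2}{q^2+q_0^2},\qquad
\eta=\frac{\chi\,|a-b|\,q}{\sqrt{(a-b)^2q^2+4ab}}=\frac{\chi|\nu|q}{\sqrt{\nu^2q^2+P}} .
\end{gathered}
\end{equation}
Note that $\eta=0$ if $h(u)=u$ or $a=b$, and that $\eta<1$ unless $b=q_0=0$. With $\Delta=r'-r$ and $\Gamma=g'-g$, Assumption~\ref{as:cost} reads
\begin{equation}\label{eq:sector}
2\nu\,\Delta^TM\Gamma+P\,\Gamma^TM\Gamma\le\norm\Delta^2 .
\end{equation}

The Lyapunov function of \cite{hauswirth,terpin} contains $\Phi(h(u))$. We replace $\Phi$ there by an envelope $\Psi$, taken from above when the lag dominates and from below when the lead does.

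\begin{lemma}\label{lem:envelope}
Let Assumptions~\ref{as:cost} and~\ref{as:h} hold with $\eta<1$. Then $\Phi$ has finite upper curvature. Moreover, there is a function $\Psi\ge\Phi^*$, with compact sublevel sets and Lipschitz gradient, such that for every $\bar r$ the vectors $p=\nabla\Psi(\bar r)$ and $z=\bar r+\sigma p$ satisfy
\[
p\in\partial\Phi(z),\qquad \Psi(\bar r)=\Phi(z)-\tfrac{\sigma}{2}\norm p^2 .
\]
If $\sigma>0$, then $\Psi(\bar r)=\max_r\{\Phi(r)-\norm{\bar r-r}^2/(2\sigma)\}$.
\end{lemma}
\begin{proof}
See Appendix B.
\end{proof}

\begin{theorem}[Asymptotic convergence]\label{thm:main}
Under Assumptions~\ref{as:plant}--\ref{as:h}, the closed loop \eqref{eq:loop} converges whenever
\[
0<\eps<(1-\eta^2)\,\beps .
\]
\end{theorem}
\begin{proof}
The gain condition forces $\eta<1$, and hence $\nu\sigma+P=\nu^2\bar m+P>0$. Consider
\[
V=2(\nu\sigma+P)\big(\Psi(h(u))-\Phi^*\big)+\beps\,W(x,u)+\beps\eps c\,\big(\Phi(r)-\Phi^*\big).
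\]
Since $c\ge0$, there is $\delta_0>0$ with
\begin{equation}\label{eq:lower}
V\ge\delta_0\big(\Psi(h(u))-\Phi^*+\norm e^2\big).
\end{equation}
Along a solution, let $p=\nabla\Psi(h(u))$, $z=h(u)+\sigma p$ and $Q=\big(p^T(\nu^2M^2+PM)p\big)^{1/2}$.

We have $p\in\partial\Phi(z)$ and $g\in\partial\Phi(r)$, so \eqref{eq:sector} applies with $\Delta=z-r=e+\sigma p$ and $\Gamma=p-g$. Expanding and completing the square gives
\begin{align}
0&\le\norm{e+\sigma p}^2-2\nu(e+\sigma p)^TM(p-g)-P(p-g)^TM(p-g)\notag\\
&=2(\nu\sigma+P)\,p^TMg+2\nu\,e^TMg-P\,g^TMg+\norm{e+(\sigma I-\nu M)p}^2-Q^2 .\label{eq:key}
\end{align}
Every eigenvalue $m$ of $M$ lies in $[q_0^2,q^2]$, and therefore $|\bar m-m|\le\chi m$. Consequently,
\[
(\sigma-\nu m)^2\le\chi^2\nu^2m^2\le\eta^2(\nu^2m^2+Pm),
\]
which shows that $\norm{(\sigma I-\nu M)p}\le\eta Q$. As $\frac{d}{dt}\Psi(h(u))=-\eps\,p^TMg$, inequality \eqref{eq:key} bounds the derivative of the first term of $V$ by
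\[
\eps\big[\,2\nu\,e^TMg-P\,g^TMg+(\norm e+\eta Q)^2-Q^2\,\big].
\]
For the second term, Assumption~\ref{as:plant}-ii with $y=-\eps J^Tg$ yields
\[
\beps\,\dot W\le-\beps\norm e^2-2\nu\eps\,e^TMg+\frac{P\eps^2}{\beps}\,g^TMg-\beps\eps c\,g^T\dot r .
\]
By \eqref{eq:chain}, the third term has derivative $\beps\eps c\,g^T\dot r$. In the sum, the terms in $e^TMg$ and $g^T\dot r$ cancel, and $g^TMg$ has the coefficient $-P\eps(1-\eps/\beps)\le0$. Hence, almost everywhere,
\begin{equation}\label{eq:decrease}
\dot V\le-\begin{bmatrix}\norm e\\ Q\end{bmatrix}^T
\begin{bmatrix}\beps-\eps&-\eps\eta\\-\eps\eta&\eps(1-\eta^2)\end{bmatrix}
\begin{bmatrix}\norm e\\ Q\end{bmatrix}.
\end{equation}
This matrix has a positive diagonal and determinant $\eps\big((1-\eta^2)\beps-\eps\big)>0$, so it is positive definite.

Thus $V$, which is locally absolutely continuous, does not increase. By \eqref{eq:lower}, $h(u)$ and $e$ are bounded, and then so are $u$, $r$ and $w$. The solution is therefore defined on $[0,\infty)$ and Lipschitz in time, and so are $e$ and $p$. On the bounded set visited by $u$, the matrix $M$ is uniformly positive definite. Since $\nu^2+P>0$, there is $\delta_1>0$ with
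\begin{equation}\label{eq:E}
\dot V\le-\delta_1E^2,\qquad E^2=\norm e^2+\norm p^2 .
\end{equation}
Hence $E^2$ is integrable and uniformly continuous, so it tends to zero. This gives $e\to0$, $p\to0$ and $z-r\to0$. Because $p\in\partial\Phi(z)$ and $\partial\Phi$ has closed graph, every accumulation point of the bounded curve $r$ is critical.
\end{proof}

The corrected theorem of \cite{terpin} is the case $a=b$, for any $h$ satisfying Assumption~\ref{as:h}. Indeed, \eqref{eq:old} implies
\[
\frac2\gamma\big(\nabla_rW^T\dot r+\nabla_uW^Ty\big)\le-2\norm e^2+\frac{2\mu}{\gamma}\norm e\norm y\le-\norm e^2+\frac{\mu^2}{\gamma^2}\norm y^2 ,
\]
so we may take $a=b=\mu/\gamma$ and $c=0$. The hypothesis $\norm{J^T\Gamma}\le l\norm\Delta$ of \cite{terpin} is then Assumption~\ref{as:cost} with $\beps=\gamma/(\mu l)$, and $\eta=0$. The gain from allowing $a\neq b$ is clearest for plants that track their input.

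\begin{corollary}[Lag--lead criterion]\label{cor:laglead}
Let $h(u)=u$ and let Assumption~\ref{as:plant} hold. If $\Phi$ has compact sublevel sets and curvature in $[-l_-,l_+]$, then \eqref{eq:loop} converges for $0<\eps<\eps^*$, with $\eps^*$ as in \eqref{eq:threshold}. In particular, if $b=0$, then $\eps al_+<1$ suffices and $\Phi$ may be non-smooth.
\end{corollary}
\begin{proof}
Here $\eta=0$, so it suffices to verify Assumption~\ref{as:cost} with $\beps=\eps^*$, namely
\[
(\Delta-\beps a\Gamma)^T(\Delta+\beps b\Gamma)\ge0 .
\]
For $b=0$ this is $\Delta^T\Gamma\le l_+\norm\Delta^2$, the sum of two instances of \eqref{eq:upper}. For $b>0$, put $L_+=1/(\beps a)\ge l_+$ and $L_-=1/(\beps b)\ge l_-$. The function $\Phi+\frac{L_-}{2}\norm\cdot^2$ is convex with upper curvature $L_++L_-$. For this function, \eqref{eq:coco} rearranges to $(L_+\Delta-\Gamma)^T(L_-\Delta+\Gamma)\ge0$, as required.
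\end{proof}

Inequality \eqref{eq:E} also controls the transient, through the classical argument of \L ojasiewicz.

\begin{corollary}[Finite travel]\label{cor:length}
In the setting of Theorem~\ref{thm:main}, suppose that $W\le\beta\norm e^2$ and $\norm{\dot r}\le\beta\norm e$ for some $\beta$. If $\Phi$ is semialgebraic, then $r$ has finite length and tends to a single critical point. If $\Phi$ is strongly convex, then $r$ tends exponentially to the minimiser.
\end{corollary}
\begin{proof}
Let $C=2(\nu\sigma+P)+\beps\eps c$. By Lemma~\ref{lem:envelope}, $V=C(\Phi(z)-\Phi^*)+R$ with
\[
R=-(\nu\sigma+P)\sigma\norm p^2+\beps W+\beps\eps c\,(\Phi(r)-\Phi(z)).
\]
We have $R\to0$, and \eqref{eq:upper} at the point $z$ gives $R\le C_1E^2$. As $V$ decreases to a limit $V_\infty$, the value $\Phi(z)$ has a limit $\Phi_\infty$, and
\[
0\le V-V_\infty\le C|\Phi(z)-\Phi_\infty|+C_1E^2 .
\]

We use \cite[Theorem 3.1]{bolte}: near a critical point $z_0$ of a continuous subanalytic function $f$, there is an exponent $\vartheta<1$ such that $|f(z)-f(z_0)|^\vartheta$ is at most a constant times the norm of any limiting subgradient at $z$. We apply it to $f=-\Phi$, a convex function minus a quadratic, whose limiting subdifferential is $-\partial\Phi$. The accumulation points of $z$ form a compact set of critical points on which $\Phi=\Phi_\infty$. A finite cover of this set gives $\vartheta\in[\frac12,1)$ with $|\Phi(z)-\Phi_\infty|^\vartheta\le C_2\norm p$ for large $t$. Hence $(V-V_\infty)^\vartheta\le C_3E$ for large $t$, and \eqref{eq:E} gives
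\[
\tfrac{d}{dt}(V-V_\infty)^{1-\vartheta}\le-(1-\vartheta)\,\delta_1E/C_3
\]
as long as $V>V_\infty$. If $V$ reaches $V_\infty$, then $E=0$ from that time on. In both cases $E$ is integrable, and so is $\norm{\dot r}$.

If $\Phi$ is strongly convex with minimiser $r^*$, then $\Phi(z)-\Phi^*\le C_4\norm p^2$ and $\norm{z-r^*}\le C_4\norm p$. Thus $V\le C_5E^2$, and $V$ decays exponentially. Since $\nabla\Psi$ is Lipschitz and $\Psi\ge\Phi^*$, we have $\norm p^2\le C_6(\Psi(h(u))-\Phi^*)$. By \eqref{eq:lower}, $e$ and $p$ decay exponentially, and so does $r-r^*=z-r^*-e-\sigma p$.
\end{proof}

\subsection{Exactness of the threshold}\label{sec:exact}
Each of the two products in \eqref{eq:threshold} corresponds to a real obstruction.

\begin{theorem}[Exact threshold]\label{thm:sharp}
Let $a,l_+\in(0,\infty)$, $b\in[0,\infty)$, $l_-\in[0,\infty]$ and $\eps>\eps^*$. There are a linear exponentially stable plant with $n=2$ and $h(u)=u$, which satisfies Assumption~\ref{as:plant} with $c=0$, and an objective with compact sublevel sets and curvature in $[-l_-,l_+]$, such that \eqref{eq:loop} has a periodic solution that stays away from the critical set.
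\end{theorem}
\begin{proof}
\emph{Case 1: $\eps al_+>1$.} Take $\Phi=\frac{l_+}{2}\norm r^2$, $\lambda=\eps l_+$, and the plant
\[
\dot r=\kappa(u-r),\qquad \kappa=\frac{\omega^2}{\lambda+\ii\omega}.
\]
As $\omega\to\infty$, $\re\kappa=\lambda\omega^2/(\lambda^2+\omega^2)$ tends to $\lambda>1/a$. Fix $\omega$ with $\re\kappa\ge1/a$. For $W=\frac{a+b}{2}\norm e^2$ and $\dot u=y$,
\[
\dot W\le(a+b)\Big(e^Ty-\frac{\norm e^2}{a}\Big)=s(e,y)-\frac ba\norm{e-ay}^2 ,
\]
so Assumption~\ref{as:plant} holds. Substitution shows that $r=\exp(\ii\omega t)$, $u=\ii\lambda r/\omega$ solves \eqref{eq:loop}.

\emph{Case 2: $\eps bl_->1$.} Choose a finite $l\le l_-$ with $\lambda=\eps l>1/b$. Let $\Phi(r)=\psi(\norm r)$, where $\psi'(R)=-lR$ for $R\le2$ and $\psi'(R)=-2l+l_+(R-2)$ for $R>2$. The gradient is Lipschitz, and the Hessian eigenvalues $\psi''(R)$ and $\psi'(R)/R$ lie in $[-l,l_+]$. The sublevel sets are compact, and the unit circle contains no critical point. For $K>0$, take the plant
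\[
\dot w=\kappa(u-w),\qquad \dot r=K(2u-w-r),\qquad
\kappa=\frac{\lambda}{1+\ii(\lambda/\omega+\omega/K)}-\ii\omega .
\]
Write $d=u-w$ and $v=2u-w-r$, so that $e=v-d$. By the choice of $\kappa$,
\[
r=\exp(\ii\omega t),\qquad u=\frac{\lambda r}{\ii\omega},\qquad d=\frac{\lambda r}{\ii\omega+\kappa}
\]
solves \eqref{eq:loop}.

It remains to choose $\omega$ and $K$ so that Assumption~\ref{as:plant} holds. We have $\re\kappa=\lambda/(1+(\lambda/\omega+\omega/K)^2)$. We can therefore fix $\omega$ and $\delta>0$ such that $\re\kappa\ge1/b+\delta$ for all large $K$. Moreover, $|\kappa|\le\lambda+\omega$. Let $W=\frac{a+b}{2}\norm d^2+\frac12\norm v^2$, which satisfies item i. With $\dot u=y$ we have $\dot d=y-\kappa d$ and $\dot v=2y-\kappa d-Kv$. Hence
\begin{align*}
\tfrac{d}{dt}\tfrac{a+b}{2}\norm d^2&\le s(-d,y)-\tfrac ab\norm{d-by}^2-(a+b)\delta\norm d^2
\le s(-d,y)-c_1(\norm d^2+\norm y^2),\\
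\tfrac{d}{dt}\tfrac12\norm v^2&\le-K\norm v^2+c_2\norm v(\norm d+\norm y),\\
s(-d,y)&\le s(e,y)+c_3\norm v(\norm v+\norm d+\norm y),
\end{align*}
with $c_1,c_2,c_3>0$ independent of $K$. For large $K$, Young's inequality gives $\dot W\le s(e,y)$, which is item ii. Item iii follows from $\re\kappa>0$.
\end{proof}

\subsection{Topological considerations on the gain of the swarm}\label{sec:swarm}
We return to the unicycles. Let $\rho=1.3247\ldots$ be the real root of $\rho^3=\rho+1$.

\begin{theorem}[Critical gain of the swarm]\label{thm:swarm}
Consider \eqref{eq:loop} with the plant \eqref{eq:unicycle} and an objective with compact sublevel sets.
\begin{enumerate}[label=\roman*.]
\item If the curvature lies in $[-l_-,l_+]$ with $l_+\le l_-<\infty$, the loop converges for $0<\eps<k/(2\sqrt{l_+l_-})$.
\item If $\Phi$ is convex with upper curvature $l_+$, the loop converges for $0<\eps<2k/(3l_+)$. For the quadratic cost, where $l_+=\gamma_1\lambda_N+\gamma_2$, the convergence is exponential.
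\item For the quadratic cost and equal gains $k_i=k$, the loop does not converge if $\eps\ge\rho k/(\gamma_1\lambda_N+\gamma_2)$. If the inequality is strict, it has an unbounded solution.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:unicycle}, the function $W=W_0/(\delta k^2)$ satisfies Assumption~\ref{as:plant}, with $a,b>0$ determined by $ab=1/(\delta k^2)$ and $a-b=\nu_0/(\delta k^2)$.

i. Case (A) allows every pair $a\ge b$ with $ab=4/k^2$. Take $a=\frac2k\sqrt{l_-/l_+}$ and $b=\frac2k\sqrt{l_+/l_-}$ in Corollary~\ref{cor:laglead}.

ii. In case (B), with $\beps=2k/(3l_+)$, co-coercivity \eqref{eq:coco} gives
\[
\delta k^2s(\Delta,\beps\Gamma)=-\delta k^2\norm\Delta^2-\beps^2\big(l_+\Delta^T\Gamma-\norm\Gamma^2\big)\le0 .
\]
Theorem~\ref{thm:main} applies with $\eta=0$. The quadratic cost is strongly convex, so Corollary~\ref{cor:length} gives the rate.

iii. Rescale time so that $k=1$; the normalised gain is $\kappa=\eps(\gamma_1\lambda_N+\gamma_2)/k$. Let $r^*$ be the minimiser and let $\psi\in\R^N$ be an eigenvector of $L_G$ for $\lambda_N$. For $\phi\in(0,\pi/2)$ put
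\[
\zeta=\cos\phi,\qquad T=\tan\phi,\qquad \omega=(1+\cos\phi)\sin\phi .
\]
We look for a solution with exponent $z=\varsigma+\ii\omega$, $\varsigma\ge0$, of the form
\[
r_i=r_i^*+\psi_i\exp(zt),\qquad u_i=r_i^*-\frac{\kappa}{z}\psi_i\exp(zt),\qquad \theta_i=\arg e_i-\phi .
\]
Agents with $\psi_i=0$ stay at rest with a constant heading. The equations for $u$ and $\theta$ hold by construction. The equation for $r_i$ is $\dot r_i=e_i/(1+\ii T)$, which holds if $(1+\ii T)z^2+z+\kappa=0$. The imaginary and real parts of this condition are
\[
T\varsigma^2+2\omega\varsigma=\omega(T\omega-1),\qquad \kappa=\omega^2-\varsigma^2+(2T\omega-1)\varsigma .
\]
Now $T\omega-1=(1-\zeta^2-\zeta^3)/\zeta$ vanishes at $\zeta=1/\rho$ and is positive for smaller $\zeta$. On $(0,1/\rho]$, the first equation thus has a unique root $\varsigma(\zeta)\ge0$, which is continuous and vanishes only at $1/\rho$. The second equation then defines a continuous function $\kappa(\zeta)$. At $\zeta=1/\rho$,
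\[
\kappa=\omega^2=T^{-2}=\frac{\zeta^2}{1-\zeta^2}=\frac1\zeta=\rho .
\]
As $\zeta\to0$, we have $T\to\infty$, $\omega\to1$ and $\varsigma\to1$, so $\kappa\to\infty$. Every $\kappa\ge\rho$ is therefore attained. The positions move on circles for $\kappa=\rho$ and spiral outwards for $\kappa>\rho$.
\end{proof}

For the quadratic cost and identical agents, let $\eps_c$ be the infimum of the positive gains for which the loop fails to converge. On every graph and for every number of agents,
\[
\frac23\le\frac{\eps_c\,(\gamma_1\lambda_N+\gamma_2)}{k}\le\rho<\frac43 .
\]
It is shown in \cite{terpin} that the accuracy of the final formation improves with the algebraic connectivity of $G$. The admissible gain is governed by the opposite end of the Laplacian spectrum.

\section{Examples}\label{sec:examples}
\emph{Velocity-controlled agents.} Let $\dot r_i=K_i(x)(u_i-r_i)$, where $K_i$ is continuous and bounded, $K_i+K_i^T\succeq2kI$, and the unmeasured state stays bounded. The matrices $K_i$ may be unknown and can model slip or a drifting compass error. The function $W=\norm e^2/(2k)$ satisfies Assumption~\ref{as:plant} with $a=1/k$ and $b=c=0$. By Corollary~\ref{cor:laglead} and \eqref{eq:lplus}, the loop with the cost \eqref{eq:cost} converges for
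\[
\eps<\frac{k}{\gamma_1\lambda_N+\gamma_2+\gamma_3},
\]
however the sets are chosen. If they are semialgebraic, the agents travel a finite distance. This plant also satisfies \eqref{eq:old}, with $\gamma/\mu=k$, but the bound $\gamma/(\mu l)$ certifies no positive gain once the cost has a kink.

\emph{Force-controlled agents.} Let $m\ddot r+D(x)\dot r=u-r$, with $m>0$ and $x=(r,\dot r)$. The damping $D$ is continuous, with $D+D^T\succeq2d_1I\succ0$ and $\norm D\le d_2$. In particular, $\dot r$ is bounded when $r$ and $u$ are. Put $a=(2m+d_2^2)/d_1$, so that $a^2\ge8m$, and
\[
W=\frac a2\big(m\norm{\dot r}^2+\norm e^2\big)-2m\,e^T\dot r\ \ge\ \Big(\frac a2-\frac{2m}{a}\Big)\norm e^2\ \ge\ \frac{2m}{a}\norm e^2 .
\]
Using $2e^TD\dot r\le\norm e^2+d_2^2\norm{\dot r}^2$, we find $\dot W\le-\norm e^2+a\,e^Ty-2m\,\dot r^Ty$. This is Assumption~\ref{as:plant} with $b=0$, except that $c=-2m$ is negative. The proof of Theorem~\ref{thm:main} uses the sign of $c$ only for \eqref{eq:lower}. Here $\sigma=\beps a/2>0$, so Lemma~\ref{lem:envelope} gives $\Phi(r)\le\Psi(u)+\norm e^2/(\beps a)$, and
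\[
V\ge\beps\Big(\frac{\beps a^2}{2}-2m\eps\Big)\big(\Psi(u)-\Phi^*\big)+\frac{2m}{a}(\beps-\eps)\norm e^2 .
\]
Thus \eqref{eq:lower} still holds for $\eps<\beps=1/(al_+)$. The loop converges for every objective with compact sublevel sets and upper curvature $l_+$, provided $\eps l_+<d_1/(2m+d_2^2)$.

\emph{The square-root bound.} Take $\dot r=\frac65(1-3\ii)(u-r)$ and $\Phi=2\norm r^2$. The assumptions of \cite[Theorem III.1]{terpin} hold with $W=\frac12\norm e^2$, $\gamma=\mu=1$ and $l=4$. The gain $\eps=\frac13$ is below $\sqrt{\gamma/(\mu l)}=\frac12$, yet $r=\exp(4\ii t)$, $u=\ii r/3$ is a periodic solution.

\emph{A unicycle at a kink.} Take $N=1$ and $\Phi=\frac12(\norm r-1)^2$, so that $\partial\Phi(0)$ is the unit disc. For any $\eps>0$, the curve $r=0$, $u=\frac\eps k\exp(\ii kt)$, $\theta=kt-\pi/2$ solves \eqref{eq:unicycle} and \eqref{eq:loop}, and $e$ does not tend to zero. Finiteness of $l_-$ therefore cannot be dropped for the plant \eqref{eq:unicycle}.

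\section{Conclusions And Future Work}
Positive curvature of the objective restricts the gain through the lag of the plant, and negative curvature through its lead. The resulting threshold is exact over the class of plants with given lag and lead, and it admits non-smooth obstacle and distance penalties when the lead is zero.

Three questions remain open. We do not know whether the factor $1-\eta^2$ is optimal for general steady-state maps. The normalised critical gain of the unicycle swarm is only located between $2/3$ and $\rho$. Lastly, our limits are critical points, which may be concave kinks or other saddles, and it would be useful to know when typical solutions avoid them.

\section*{Appendix}
\subsection*{A. Proof of Lemma~\ref{lem:unicycle}}
Set $(A,B,\kappa)=(\frac12,\frac35,0)$ in case (A) and $(A,B,\kappa)=(\frac58,\frac12,\frac23)$ in case (B). In both cases $-\nu_0\le\kappa k_i$ for all $i$. With $\zeta_i=\cos\phi_i$, define $c_0=2AB$ and
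\[
W_0=\sum_{i\in\mathcal V}\xi_i^2\Big[k_i\big(A-B\zeta_i+AB\zeta_i^2\big)+\frac{\nu_0}{2}\Big].
\]
The quadratic in round brackets is at least $\frac15$ in case (A), and at least $\frac{17}{40}>\frac13$ in case (B). This gives the two-sided bound on $W_0$. Since $\xi_i\zeta_i=n_i^Te_i$, the $i$-th summand is $C^1$ in $(e_i,\theta_i)$, with zero gradient at $e_i=0$. We prove the inequality for each summand. It is trivial at $e_i=0$, so assume $e_i\ne0$. We drop the index, except on $k_i$.

For constant $u$, the dynamics \eqref{eq:unicycle} give
\[
\dot\xi=-k_i\xi\zeta^2,\qquad \dot\phi=k_i\cos\phi\sin\phi-\dot\theta=-k_i\sin\phi,\qquad \dot\zeta=k_i(1-\zeta^2).
\]
The function $U=\xi^2(A-B\zeta)$ has $\nabla_uU=(2A-B\zeta)e-B\xi n$, so that
\[
\tfrac14\norm{\nabla_uU}^2=\xi^2\big[(A-B\zeta)^2+\tfrac14B^2(1-\zeta^2)\big].
\]
For arbitrary $\dot u$, we use $k_i\nabla_uU^T\dot u\le\frac14k_i^2\norm{\nabla_uU}^2+\norm{\dot u}^2$ and $k_i\nabla_u(\xi^2\zeta^2)=2\dot r$ to obtain
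\begin{align*}
k_i\dot U&\le k_i^2\xi^2\big[-2\zeta^2(A-B\zeta)-B(1-\zeta^2)+(A-B\zeta)^2+\tfrac14B^2(1-\zeta^2)\big]+\norm{\dot u}^2,\\
k_i\tfrac{d}{dt}(AB\xi^2\zeta^2)&=2ABk_i^2\xi^2(\zeta-\zeta^3-\zeta^4)+c_0\,\dot r^T\dot u,\\
\tfrac{d}{dt}(\tfrac{\nu_0}{2}\xi^2)&=-\nu_0k_i\xi^2\zeta^2+\nu_0\,e^T\dot u\le\kappa k_i^2\xi^2\zeta^2+\nu_0\,e^T\dot u .
\end{align*}
The right-hand sides add up to $k_i^2\xi^2\Pi(\zeta)+\nu_0e^T\dot u+\norm{\dot u}^2+c_0\dot r^T\dot u$, where
\[
\Pi(\zeta)=\big(A^2+\tfrac14B^2-B\big)+\big(\kappa+B+\tfrac34B^2-2A\big)\zeta^2+2B(1-A)\zeta^3-2AB\zeta^4 .
\]
As $k_i\ge k$, it remains to show that $\Pi\le-\delta$.

In case (A),
\[
\Pi=-\tfrac{13}{50}+\zeta^2\big[\tfrac1{50}-\tfrac35(\zeta-\tfrac12)^2\big].
\]
The square bracket is positive only if $|\zeta-\frac12|<\frac15$, in which case $\zeta^2<\frac12$. Hence $\Pi\le-\frac{13}{50}+\frac1{100}=-\frac14$.

In case (B), the inequality $2\zeta^3\le\frac35\zeta^2+\frac53\zeta^4$ gives
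\[
\Pi=-\tfrac3{64}+\tfrac5{48}\zeta^2+\tfrac38\zeta^3-\tfrac58\zeta^4
\le-\tfrac3{64}+\tfrac{13}{60}\zeta^2-\tfrac5{16}\zeta^4
\le-\tfrac3{64}+\tfrac{169}{4500}<-\tfrac1{120}.
\]
This completes the proof.\qed

\subsection*{B. Proof of Lemma~\ref{lem:envelope}}
Fix $u=0$ in \eqref{eq:sector}, and let $m_0>0$ be the smallest eigenvalue of the corresponding matrix $M$. Let $\Phi_j$ be convolutions of $\Phi$ with smooth, compactly supported probability densities that concentrate at the origin. The difference $\nabla\Phi_j(r')-\nabla\Phi_j(r)$ is an average of the vectors $\nabla\Phi(r'-v)-\nabla\Phi(r-v)$. For almost every $v$, these satisfy \eqref{eq:sector} with the same $\Delta=r'-r$. Since \eqref{eq:sector} is convex in $\Gamma$, it holds for $\Phi_j$ too.

Let $r'\to r$ along an eigenvector of $\nabla^2\Phi_j(r)$ with eigenvalue $\lambda$. We obtain
\[
2\nu\lambda+P\lambda^2\le1/m_0 .
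\]
Since $P>0$ or $\nu>0$, this bounds $\lambda$ from above, uniformly in $r$ and $j$. If $P>0$, it also bounds $\lambda$ from below. Moreover, $\sigma\lambda\le\vartheta:=\bar m/(2m_0)$, and $\vartheta<1$ because either $\bar m=0$ or $\bar m<2q_0^2\le2m_0$. Convexity is preserved under the pointwise limit $\Phi_j\to\Phi$. Therefore $\Phi$ has finite upper curvature, it has a Lipschitz gradient if $P>0$, and $\frac\vartheta2\norm\cdot^2-\sigma\Phi$ is convex.

Suppose that $\sigma=0$. Then $P>0$, since $P=0$ and $\eta<1$ would give $\nu>0$ and $q_0>0$. In this case $\Psi=\Phi$ has all the stated properties.

Suppose that $\sigma\ne0$. The function $H=\frac12\norm\cdot^2-\sigma\Phi$ is strongly convex. Its conjugate $H^*(\bar r)=\max_z\{\bar r^Tz-H(z)\}$ thus has a Lipschitz gradient, equal to the unique maximiser $z$. This maximiser satisfies $\bar r\in\partial H(z)=z-\sigma\partial\Phi(z)$. Define
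\[
\Psi(\bar r)=\frac1\sigma\Big(H^*(\bar r)-\frac12\norm{\bar r}^2\Big)=\Phi(z)-\frac{\norm{z-\bar r}^2}{2\sigma}.
\]
Then $p=\nabla\Psi(\bar r)=(z-\bar r)/\sigma$ is Lipschitz in $\bar r$ and belongs to $\partial\Phi(z)$, and $\Psi(\bar r)=\Phi(z)-\frac\sigma2\norm p^2$. If $\sigma>0$, the definition of $H^*$ gives the stated maximum formula. Hence $\Psi\ge\Phi$, and the sublevel sets of $\Psi$ are compact. If $\sigma<0$, then $\Psi(\bar r)=\Phi(z)+\norm{z-\bar r}^2/(2|\sigma|)\ge\Phi^*$. An upper bound on $\Psi(\bar r)$ then bounds both $z$ and $z-\bar r$, so the sublevel sets are again compact.\qed

\end{document}
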